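# Using Separate Value Functions for Near-Optimal Control of Disturbance-Driven Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent faces one of $n$ known tasks, drawn at random and not revealed. Even approximately optimal behavior is hard to compute in general. Existing quasi-polynomial algorithms require observations that are sufficiently informative about the task.

We study finite-horizon tasks that share their controlled dynamics and differ in the law of an observed disturbance sequence, which is a Markov chain in each task. Returns lie in $[0,1]$, and rewards are not used to identify the task. For every fixed $\varepsilon$, we compute a policy within $\varepsilon$ of Bayes-optimal in randomized quasi-polynomial time. The numbers of tasks and states are unrestricted, and no separation or mixing condition is needed. The algorithm uses a belief-weighted sum of separate value functions, one per task, built from tables that each look at polylogarithmically many past disturbances.

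Under the randomized exponential time hypothesis, quasi-polynomial time is also necessary. Constant accuracy on problems of size $N$ cannot be achieved in time $\exp((\log N)^{3/2-\gamma})$ for any $\gamma>0$.

## 1 Introduction

An agent that reuses knowledge across related tasks often cannot tell which task it is facing. Perkins & Precup (1999) modeled this by a distribution over MDPs with common states and actions, now usually called a latent or multi-environment MDP. Their Separate Value Functions (SVF) algorithm keeps one value function per task and weights these by Bayesian beliefs, as in the QMDP rule (Littman, Cassandra & Kaelbling, 1995). They expected nearly optimal behavior when the task is identified quickly. This leaves open whether near-optimal behavior is affordable when identification is slow or never complete.

For general task distributions, exact planning is PSPACE-hard (Steimle, Kaufman & Denton, 2021), and constant additive accuracy is NP-hard (section 5.2). Generic methods take time exponential in the number of tasks (Lovejoy, 1991) or in the horizon (Kearns, Mansour & Ng, 2002). Bordais & Raskin (2026) give general approximation algorithms with good space bounds. Quasi-polynomial time is known when the tasks are statistically separated (Chen, Daskalakis, Golowich & Rakhlin, 2024), and for POMDPs that are observable (Golowich, Moitra & Rohatgi, 2023) or decodable (Dobson, Jog & Shiu, 2026). Each of these conditions asks that the hidden variable show itself at a guaranteed rate.

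We use a different property, found in Perkins and Precup's Friction Mountain Car. There the task acts only through a random friction coefficient, which the agent sees whatever it does. In the language of control theory, actions have no dual effect (Bar-Shalom & Tse, 1974). Inventory and resource allocation problems with observed demands have the same form (Sinclair et al., 2023). The belief still has $n-1$ dimensions, and actions may be irreversible. Approximation schemes exist for optimal stopping (Goldberg & Chen, 2018), but we know of no earlier subexponential guarantee for general controlled dynamics in this class.

We assume a known finite-horizon model with returns in $[0,1]$ and disturbances that are Markov given the task. At any fixed accuracy we prove the following.

1. The SVF representation gives a nearly exact upper bound on the Bayes-optimal value, once its tables may look at polylogarithmically many past disturbances (Theorem 1).
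2. Stochastic gradient descent on these tables yields a near-optimal policy in quasi-polynomial time (Theorem 2).
3. Under the randomized exponential time hypothesis, no polynomial-time approximation scheme exists (Theorem 3).

The first two results also cover an agent that chooses among several sources of information, provided its state records how often it has used each one.

The main idea is to show the agent an occasional second, independent sample of something it has already seen. These samples carry so little information that the agent can invent them at small cost. Yet the belief does not depend on which of two samples was the real one. This symmetry removes almost all high-order dependence on the real history.

Several ingredients have precedents. Our objective is a smoothed approximate linear program (Desai, Farias & Moallemi, 2012). Bounding a value by granting extra information is the method of information relaxation (Brown, Smith & Sun, 2010), and Krylov (2000) averages perturbed value functions to obtain smooth one-sided solutions of Bellman equations. The spectral argument follows Efron & Stein (1981) and Dembo, Kagan & Shepp (2001). Inventing samples is related to sample amplification (Axelrod et al., 2020), and we bound its cost by an entropy argument like that of Russo & Van Roy (2016).

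Section 2 defines the problem and section 3 gives the algorithm and its guarantees. Section 4 contains the analysis, and section 5 the lower bounds.

## 2 Problem Definition

A hidden task $\theta\in\{1,\dots,n\}$, with $n\ge2$, is drawn from a known prior. There are $K$ *sources*. Each is a sequence $z_1,\dots,z_H$ over a finite alphabet $\mathcal Z$, preceded by a fixed symbol $z_0$, where $H\ge 2$. Given $\theta$, the sources are independent Markov chains, whose transition matrices may vary with position. We call the sources *memoryless* if all symbols are independent given $\theta$. The basic case is $K=1$.

There are $S$ states and $A$ actions. Each state $s$ carries a count vector $m(s)$, giving the number of symbols read so far from each source. For $K=1$ this is just the time. The initial state $s_0$ has zero counts, and a state is terminal when its counts sum to $H$.

Action $a$ in a nonterminal state $s$ reads the next symbol $z$ of a specified source $k(s,a)$. The agent sees $z$ and moves to $s'\sim p(\cdot\mid s,a,z)$, where the count of that source is one higher. The kernel $p$ is the same in all tasks.

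The reward $r_\theta(s,a)\ge0$ may depend on the task and is not observed during the episode. In every task, the rewards along any path allowed by $p$ sum to at most one. Let $V^*$ be the largest expected return of a history-dependent policy. The model is given by tables of rational numbers. Put

$$N=\max\{n,S,A,H,K,|\mathcal Z|\},\qquad 
\lambda=\begin{cases}1&\text{for memoryless sources,}\\ K\lfloor\log_2H\rfloor&\text{otherwise.}\end{cases}$$

We think of $\theta$ and all the sources as drawn in advance. Write $x_s$ for the prefixes of the sources with lengths $m(s)$. This random variable is defined whether or not $s$ is visited, and its law does not depend on the policy. The beliefs are $B_i(x)=\Pr(\theta=i\mid x_s=x)$.

### 2.1 Examples

A discretized Friction Mountain Car with time limit $H$ has one memoryless source, the friction coefficients. Paying $1/H$ for each step after the goal is reached puts its objective in our form. Options that repeat an action for a fixed number of steps are covered by adding the running option and its clock to the state. Then $V^*$ is the best performance attainable with that set of options.

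With $K>1$, the agent decides what to learn. Examples include sequential diagnosis with $K$ repeatable tests, and $K$-armed bandits whose arms are correlated through $\theta$. If the state does not already contain the counts, adding them multiplies $S$ by at most $(H+1)^K$.

## 3 Algorithm

Fix a rational $\varepsilon\in(0,1/2]$ and set

$$\kappa=\frac{\varepsilon^2}{8\lambda\lceil\ln n\rceil},\qquad \delta=\frac{\varepsilon}{12S^2A},\qquad d=\Big\lceil\frac4\kappa\ln\frac1\delta\Big\rceil,\qquad D=d+2\lambda .$$

Thus $D=O(\lambda\,\varepsilon^{-2}\log n\,\log(SA/\varepsilon))$.

### 3.1 Separate Value Functions of Order $D$

All value functions are zero at terminal states. A value function has *order* $D$ if

$$W(s,x)=\sum_{i=1}^n B_i(x)\sum_{|J|\le D}V_{i,J}(s,x_J),$$

where $J$ ranges over sets of positions in $x$, and $x_J$ lists the symbols at those positions. Order zero is the form used by SVF.

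The Bellman residual of any value function $W$ is

$$\Delta_W(s,a,x)=E[\,r_\theta(s,a)+W(s',x_{s'})\mid x_s=x\,]-W(s,x),$$

where $s'$ is the successor of $s$ under $a$. We measure $W$ by the convex functional

$$C(W)=W(s_0)+\sum_{s,a}E\big[\max\{\Delta_W(s,a,x_s),0\}\big].$$

Sums over $s$ always range over nonterminal states.

**Theorem 1.** *In the model of section 2, every value function satisfies $C(W)\ge V^*$. Some value function of order $D$ satisfies $C(W)\le V^*+\varepsilon$.*

We parameterize these functions as follows. For each nonterminal $s$, consider the events $\{\theta=i,\ (x_s)_J=y\}$ that have positive probability and $|J|\le D$. Each event gives a feature, namely its indicator divided by the power of two $\omega$ satisfying

$$\Pr(\text{event})\le\omega^2<4\Pr(\text{event}).$$

Let $e_s(\theta,x_s)$ be the vector of these features. It has at most $F=n(1+KH|\mathcal Z|)^D$ entries, each with second moment at most one. For a coefficient vector $c=(c_s)_s$, put

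$$W_c(s,x)=\sum_iB_i(x)\,\langle c_s,e_s(i,x)\rangle .$$

Let $\mathcal C$ be the set of vectors $c$ with all entries in $[-2,2]$.

### 3.2 Echoes

We divide each source into *blocks*.

- For memoryless sources, each position is a block. That position is its *center* and its whole *interior*. It has an empty *boundary* and no children.
- Otherwise, the blocks are the intervals $[l,l']\subseteq[0,H]$ whose length $l'-l$ is a power of two, at least 2, that divides $l$. The center is $(l+l')/2$, the interior is $\{l+1,\dots,l'-1\}$, and the boundary is $(z_l,z_{l'})$. A block of length at least 4 has its two halves as children.

A *version* of a block consists of a symbol for its center and a *record* for each child. A record is either one version or an ordered pair of versions.

Given a task and a boundary, these are sampled recursively. For a random version, draw the center from its conditional law, and then draw independent random records for the children, given their boundaries. For a random record, draw two independent random versions with probability $\kappa$, and otherwise draw one. Always following the first version gives a sample of the interior, conditional on the task and the boundary. A version contains at most $H^2$ symbols.

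Now consider an *informed agent*. A block is *complete* once its last position has been read, and we process children before parents. When a block is completed, the agent knows its *real version*, made of the real center and the records of its children. With probability $\kappa$ it is then shown an *echo*, which is a fresh random version drawn from the true task and the real boundary. The block's record is the real version followed by the echo, if there is one. By the Markov property and induction, this record has the law of a random record, given the task and the boundary.

A position that has been read is an *anchor* if it is not interior to a complete block. Every other position that has been read is the center of exactly one complete block. Memoryless sources have no anchors. In the Markov case the anchors correspond to the ones in the binary expansions of the counts, and include the last position read in each source. There are at most $2\lambda$ anchors in all.

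Let $Y_s$ consist of the anchor symbols and the records of the maximal complete blocks at counts $m(s)$. This is all the data shown to the informed agent, and it determines $x_s$. Let $U_s$ be $Y_s$ **with the order of every pair forgotten**. To *read* $U_s$ at random, choose a member of each pair uniformly, from the top down. The result is a symbol sequence of the same shape as $x_s$.

An ordinary agent can imitate an informed one. It tosses the coins itself. When an echo is due, it draws a task from the posterior that the informed agent would hold after the same history, and generates the echo from that task. If its history is impossible for the informed agent, it acts arbitrarily from then on.

### 3.3 Training and Action Selection

Set

$$R^2=4SF,\quad G^2=9S^2A^2F,\quad \eta=\frac{\varepsilon}{8G^2},\quad T=\Big\lceil\frac{64R^2G^2}{\varepsilon^2}\Big\rceil,\quad M=\Big\lceil\frac{4SA}{\varepsilon}\Big\rceil .$$

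*Training.* Start from $c_1=0$. At iteration $t=1,\dots,T$, let $\mu_t(s,a,x)$ be the indicator of $\Delta_{W_{c_t}}(s,a,x)>0$. Sample a task and its sources, and compute

$$g_t=\nabla_cW_c(s_0)+\sum_{s,a}\mu_t(s,a,x_s)\,\nabla_c\Delta_{W_c}(s,a,x_s).$$

Obtain $c_{t+1}$ by clipping each entry of $c_t-\eta g_t$ to $[-2,2]$. Store all the iterates.

*Action selection.* Maintain $U_s$ by imitating the informed agent. In state $s$, make up to $M$ independent trials. In each trial, read a sequence $x$ from $U_s$ at random, and draw an action $a$ and an index $t\le T$ uniformly. Take the first $a$ for which $\mu_t(s,a,x)=1$. If all trials fail, take a fixed default action.

**Theorem 2.** *In the model of section 2, the expected return of this policy, averaged over training, is at least $V^*-\varepsilon$. Training and each action selection take expected time $(KH|\mathcal Z|)^{O(D)}$ times a polynomial in the input length and $1/\varepsilon$.*

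Up to that polynomial factor, the running times are as follows.

| Setting | Time |
|---|---|
| One memoryless source, or several with counts in the state | $\exp O(\varepsilon^{-2}\log^3(N/\varepsilon))$ |
| One Markov source | $\exp O(\varepsilon^{-2}\log^4(N/\varepsilon))$ |
| $K$ memoryless sources, with $N$ measured before the counts are added | $\exp O(K\varepsilon^{-2}\log^3(N/\varepsilon))$ |

## 4 Analysis

We regard all coins and true echoes as drawn in advance, together with the sources. Like $x_s$, the variables $Y_s$ and $U_s$ are then defined without reference to a policy.

### 4.1 Weighted Residuals

For weights $\mu(s,a,x)\in[0,1]$, define

$$L(W,\mu)=W(s_0)+\sum_{s,a}E[\mu(s,a,x_s)\,\Delta_W(s,a,x_s)].$$

This is affine in each argument, and $C(W)=\max_\mu L(W,\mu)$.

**Lemma 1.** *(a) $C(W)\ge V^*$ for every $W$.*

*(b) If $E|W(s,x_s)-W'(s,x_s)|\le\delta$ for every $s$, then $|L(W,\mu)-L(W',\mu)|\le\varepsilon/4$ for every $\mu$.*

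**Proof:** (a) Fix a policy. Consider the probability that it visits $s$ and takes $a$, given $\theta$ and all the sources. Every path to $s$ reads exactly $x_s$, and $p$ does not depend on $\theta$. So this probability is a function $\mu(s,a,x_s)$. For these weights, the sum in $L$ is the expected total of $r_\theta(s,a)+W(s',x_{s'})-W(s,x_s)$ along an episode. It telescopes, and $L(W,\mu)$ equals the policy's expected return.

(b) Bounding each transition probability by one gives $E|\Delta_W-\Delta_{W'}|\le(S+1)\delta$ for each $(s,a)$. The total difference is at most $\delta+SA(S+1)\delta\le3S^2A\delta=\varepsilon/4$. q.e.d.

### 4.2 Symmetry

**Lemma 2.** *(a) Given $\theta$ and $U_s$, the sequence $x_s$ is distributed as a random reading of $U_s$.*

*(b) For each action, the conditional law of $(\theta,s',U_{s'})$ given $Y_s$ depends only on $U_s$.*

**Proof:** Swap each pair in $Y_s$ independently with probability $1/2$, obtaining $Y'$. The members of a pair are independent and identically distributed given the task and their boundary. By induction on block length, $Y'$ has the same law as $Y_s$ given $\theta$. It also has the same unordered form $U_s$, and its law given $(\theta,Y_s)$ depends only on $U_s$. So given $(\theta,U_s)$, the record $Y_s$ is a random ordering of $U_s$. This proves (a). It also shows that $\theta$ and $Y_s$ are independent given $U_s$.

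For (b), it remains to condition on $\theta$ as well. The law of the next symbol $z$ depends on $Y_s$ at most through the last symbol of its source, which is an anchor or $z_0$. The successor $s'$ is drawn from $p(\cdot\mid s,a,z)$. The blocks completed by $z$ have their centers and boundaries among $z$, $z_0$ and the anchors. Their records are assembled from these symbols, the existing maximal records, and new echoes whose laws depend only on the task and the boundaries. The unordered result does not depend on the order of the existing pairs. q.e.d.

Let $\pi(a\mid s,U_s)$ be a policy for the informed agent. Define its values backwards from the terminal states by

$$h(s,a,U_s)=E[r_\theta(s,a)+f(s',U_{s'})\mid U_s],\qquad f(s,U_s)=\sum_a\pi(a\mid s,U_s)\,h(s,a,U_s).$$

Given the task, sources and echoes, the probability of any particular path to $s$ depends only on $Y_s$. Together with Lemma 2(b), this shows that $(s,U_s)$ is a Markov state for the informed agent. Thus $f$ and $h$ are expected remaining returns and lie in $[0,1]$, and $f(s_0)$ is the expected return of $\pi$.

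Project $f$ onto the real data by setting $W^f(s,x_s)=E[f(s,U_s)\mid x_s]$. Then

$$\Delta_{W^f}(s,a,x_s)=E[\,h(s,a,U_s)-f(s,U_s)\mid x_s\,].\tag{1}$$

To check this, use Lemma 2(b) to replace $U_s$ by $Y_s$ in the conditioning that defines $h$. Since $Y_s$ determines $x_s$,

$$E[h(s,a,U_s)\mid x_s]=E\Big[r_\theta(s,a)+\sum_{s'}p(s'\mid s,a,z)f(s',U_{s'})\ \Big|\ x_s\Big].$$

In each term, $x_{s'}$ determines $x_s$ and $z$. So $f(s',U_{s'})$ may be replaced by $W^f(s',x_{s'})$, which gives (1).

### 4.3 Projected Values Have Low Order

**Lemma 3.** *For any functions $f(s,U_s)\in[0,1]$ that vanish at terminal states, there is a $c\in\mathcal C$ such that $E|W^f(s,x_s)-W_c(s,x_s)|\le\delta$ for every $s$.*

**Proof:** Fix a nonterminal $s$ and condition on $\theta=i$. Write $x=x_s$ and $U=U_s$, and use $L^2$ norms under this conditional law. Let $\Gamma$ map a function of $U$ to its conditional expectation given $x$. Put $V_i=\Gamma f(s,\cdot)$, so that $\|V_i\|\le1$ and $W^f=\sum_iB_iV_i$.

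For each complete block $I$, let $E_I$ be conditional expectation given the symbols of $x$ outside the interior of $I$. By the Markov property, $E_I$ averages over that interior given the boundary. These orthogonal projections commute. If two interiors are nested, the product is the projection for the larger one. If they are disjoint, they are independent given the remaining symbols.

The operator $\Gamma\Gamma^*$ passes from $x$ to $U$ and then to a new sample $x'$ of $x$ given $U$. By Lemma 2(a), $x'$ is a random reading of $U$. Consider a maximal complete block. With probability $\kappa/2$ it has an echo and the reading selects it. Its interior is then a fresh sample given the boundary. Otherwise the real center is kept, and the same process runs independently in the children.

This is the same as marking each complete block independently with probability $\kappa/2$ and resampling the interiors of the maximal marked blocks. Hence

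$$\Gamma\Gamma^*=\prod_I\Big(\big(1-\tfrac\kappa2\big)\,\mathrm{Id}+\tfrac\kappa2E_I\Big).$$

For a set $\mathcal J$ of complete blocks, put

$$P_{\mathcal J}=\prod_{I\in\mathcal J}(\mathrm{Id}-E_I)\prod_{I\notin\mathcal J}E_I .$$

These are mutually orthogonal projections that sum to the identity. On the range of $P_{\mathcal J}$, the operator $\Gamma\Gamma^*$ is multiplication by $(1-\kappa/2)^{|\mathcal J|}$. With $P=\sum_{|\mathcal J|>d}P_{\mathcal J}$, it follows that

$$\|PV_i\|\le\|P\Gamma\|=\|P\Gamma\Gamma^*P\|^{1/2}\le e^{-\kappa d/4}\le\delta .\tag{2}$$

The function $P_{\mathcal J}V_i$ lies in the range of $\prod_{I\notin\mathcal J}E_I$, which averages out the interiors of all blocks outside $\mathcal J$. It therefore depends only on $x_J$, where $J$ consists of the anchors and the centers of the blocks in $\mathcal J$. Distinct sets $\mathcal J$ give distinct sets $J$, and $|J|\le D$ when $|\mathcal J|\le d$.

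For each such $\mathcal J$, give the feature of $\{\theta=i,\ x_J=y\}$ the coefficient $\omega\cdot(P_{\mathcal J}V_i)(y)$. Its square is at most

$$4\Pr(x_J=y\mid\theta=i)\,(P_{\mathcal J}V_i)(y)^2\le4\|P_{\mathcal J}V_i\|^2\le4 .$$

Do this for every $i$ and $s$, and set the other coefficients to zero. Then $c\in\mathcal C$. By (2), the error in each task's function has $L^1$ norm at most $\delta$ under that task. Averaging over the prior proves the lemma. q.e.d.

### 4.4 Echoes Can Be Invented

**Lemma 4.** *For any policy of the informed agent, the expected returns of the informed agent and its imitator differ by at most $\varepsilon/4$.*

**Proof:** Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the task and the full history for the informed agent and the imitator. Given the task and the past, they generate actions, symbols, states and coins in the same way. They differ only in the echoes.

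Let $\nu_{\theta,I}$ be the law of a random version of $I$, given $\theta$ and the real boundary. Let $\bar\nu_I$ be its posterior average just before the echo is due. The coins are independent of the task and the past, so the chain rule gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\kappa\sum_IE_{\mathbb P}\big[\mathbf 1\{I\text{ is completed}\}\,\mathrm{KL}(\nu_{\theta,I}\,\|\,\bar\nu_I)\big].\tag{3}$$

The posterior average minimizes the posterior expected divergence. We therefore get an upper bound by replacing $\bar\nu_I$ with any distribution determined by the history at that moment.

For memoryless sources, use the predictive law of the real symbol just before it was read. The contribution of each time step is then the mutual information between $\theta$ and that step's symbol, given the preceding history. These contributions sum to at most $\ln n$.

For a Markov block $I=[l,l']$, let $X_I$ be its real version. Let $\mathcal F_I$ consist of the symbols of its source through position $l$, together with the records of that source's blocks ending by position $l$. Replace $\bar\nu_I$ by the law of $X_I$ given $(\mathcal F_I,z_{l'})$, and then drop the indicator in (3). Given $(\theta,\mathcal F_I,z_{l'})$, the law of $X_I$ is $\nu_{\theta,I}$. So the term for $I$ is at most

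$$\mathrm I(\theta;X_I\mid\mathcal F_I,z_{l'})\le \mathrm I(\theta;X_I,z_{l'}\mid\mathcal F_I).$$

Fix a source and a block length. The conditioning data of each block contain $(\mathcal F_I,X_I,z_{l'})$ for the preceding block $I$. By the chain rule these terms sum to at most $\ln n$. There are $\lambda$ choices of source and length.

In both cases (3) is at most $\kappa\lambda\ln n\le\varepsilon^2/8$. By Pinsker's inequality the total variation distance is at most $\varepsilon/4$. The return is a function of the task and history with values in $[0,1]$, so the lemma follows. q.e.d.

### 4.5 The Guarantees

**Proof of Theorem 1:** The first claim is Lemma 1(a). For the second, take the informed policy that maximizes $h$ at every $(s,U_s)$, by backward induction. Then $h\le f$, so (1) gives $\Delta_{W^f}\le0$ and $C(W^f)=f(s_0)$. The imitator is an ordinary policy, so Lemma 4 gives $f(s_0)\le V^*+\varepsilon/4$. Lemmas 3 and 1(b) now give a $c$ with $C(W_c)\le V^*+\varepsilon/2$. q.e.d.

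**Proof of Theorem 2:** We first analyze training. Every $c\in\mathcal C$ has norm at most $R$. By Jensen's inequality, $\nabla_cW_c(s,x_s)$ has mean squared norm at most $F$. The same bound holds for the gradient of the successor term in $\Delta_{W_c}$, because all successors of $(s,a)$ have the same counts and hence the same features. The triangle inequality in $L^2$ gives

$$E\|g_t\|^2\le(1+2SA)^2F\le G^2.$$

Given the earlier iterations, the mean $\bar g_t$ of $g_t$ is the gradient of the affine map $c\mapsto L(W_c,\mu_t)$. Define

$$\xi=\max_{c\in\mathcal C}\frac1T\sum_t\big(L(W_{c_t},\mu_t)-L(W_c,\mu_t)\big)=\max_{c\in\mathcal C}\frac1T\sum_t\langle\bar g_t,c_t-c\rangle .$$

Clipping does not increase the distance to any $c\in\mathcal C$. Expanding $\|c_t-\eta g_t-c\|^2$ and summing gives the usual bound (Zinkevich, 2003),

$$\sum_t\langle g_t,c_t-c\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2\qquad\text{for all }c\in\mathcal C.$$

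The vectors $\bar g_t-g_t$ are martingale differences. Hence $E\langle\bar g_t-g_t,c_t\rangle=0$ and $E\|\sum_t(\bar g_t-g_t)\|\le G\sqrt T$. Therefore

$$E\xi\le\frac{R^2}{2\eta T}+\frac{\eta G^2}2+\frac{RG}{\sqrt T}\le\frac\varepsilon4 .$$

Let $\bar\mu=T^{-1}\sum_t\mu_t$. Since $L(W_{c_t},\mu_t)=C(W_{c_t})\ge V^*$, we have

$$L(W_c,\bar\mu)\ge V^*-\xi\qquad\text{for all }c\in\mathcal C.\tag{4}$$

Now fix the outcome of training. Let $f$ and $h$ be the values of the informed agent that uses our action selection rule. Put $\hat\mu(s,a,U_s)=E[\bar\mu(s,a,x_s)\mid U_s]$. By (1),

$$L(W^f,\bar\mu)=f(s_0)+\sum_sE\Big[\sum_a\hat\mu(s,a,U_s)\big(h(s,a,U_s)-f(s,U_s)\big)\Big].\tag{5}$$

Fix $(s,U_s)$ and let $\sigma=\sum_a\hat\mu(s,a,U_s)$. If $\sigma=0$, the inner sum in (5) is zero. Otherwise, by Lemma 2(a), one trial accepts $a$ with probability $\hat\mu(s,a,U_s)/A$. So the rule samples from $\hat\mu/\sigma$ unless all trials fail, which has probability $\rho=(1-\sigma/A)^M$.

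Write $\bar h$ for the mean of $h$ under $\hat\mu/\sigma$. Then $f\ge(1-\rho)\bar h$, and the inner sum in (5) is

$$\sigma(\bar h-f)\le\sigma\rho\le\sigma e^{-\sigma M/A}\le A/M .$$

Thus $f(s_0)\ge L(W^f,\bar\mu)-\varepsilon/4$. Choose $c$ for this $f$ by Lemma 3. Lemma 1(b) and (4) give

$$f(s_0)\ge V^*-\xi-\varepsilon/2 .$$

By Lemma 4, imitation loses at most a further $\varepsilon/4$. Averaging over training gives expected return at least $V^*-\varepsilon$.

It remains to bound the time. Beliefs, feature probabilities and the conditional laws of centers are computed by multiplying transition matrices. Records have polynomial size, and their likelihoods are products of such probabilities. A residual or a gradient takes $\mathrm{poly}(N,F)$ operations, and $T$ and $M$ are polynomial in $N$, $F$ and $1/\varepsilon$. All numbers are rational. Since $g_t$ depends on $c_t$ only through indicators, the bit lengths of the iterates grow at most polynomially in $t$. q.e.d.

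## 5 Lower Bounds

The randomized exponential time hypothesis (ETH) says that, for some $b>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{bv})$. By sparsification (Impagliazzo, Paturi & Zane, 2001) and the usual splitting of variables, it also excludes time $2^{o(v)}$ when each variable occurs a bounded number of times.

### 5.1 One Source

**Theorem 3.** *Assume randomized ETH and let $\gamma>0$. No bounded-error algorithm running in time $\exp(O((\log N)^{3/2-\gamma}))$ distinguishes $V^*=1$ from $V^*\le1/10$. This holds for one memoryless source whose law may vary with position, and for tables with $O(\log N)$-bit entries. Consequently, a policy with expected loss at most $1/2$ cannot be computed and run in that time.*

The agent will play the prover in an interactive proof, and the state will play the verifier. The state is too small to remember the verifier's challenges. It keeps a few parity checks on them, and the hidden task remembers a random sample of them. Arranging the data as a matrix for this purpose resembles a protocol of Aaronson & Wigderson (2009).

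**Proof:** Take a 3-CNF formula with bounded occurrences. Add unused variables so that it has $v=u^3$ variables, where $u\ge4$ is a power of two. Define

$$\Phi(z)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell}(1-\ell(z))\Big),$$

where $\ell(z)$ is $z_j$ or $1-z_j$. This polynomial has bounded degree in each variable, and its sum over $\{0,1\}^v$ counts the satisfying assignments. The first $v$ primes above $v^2$ are polynomially bounded, and their product exceeds $2^v$. So it suffices to decide, for each such prime $q$, whether the sum is zero in $\mathbb F_q$.

We use two published protocols.

*Sum-check* (Lund, Fortnow, Karloff & Nisan, 1992). The verifier holds a claim, initially zero. In round $j=1,\dots,v$, the prover sends a univariate polynomial $\psi_j$ of bounded degree. The verifier checks that $\psi_j(0)+\psi_j(1)$ equals the claim, draws a uniform challenge $z_j\in\mathbb F_q$, and replaces the claim by $\psi_j(z_j)$. If the sum is zero, the prover can always pass and end with the claim $\Phi(z)$. Otherwise any prover does so with probability $O(v/q)$.

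*Circuit evaluation* (Goldwasser, Kalai & Rothblum, 2015; see Thaler, 2022, section 4.6). For a layered arithmetic circuit of fan-in two, size $\mathrm{poly}(v)$ and depth $O(\log v)$, a claimed output on input $z$ has a public-coin proof with perfect completeness and soundness error $O(\log^2v/q)$. The transcript has $O(\log^2v)$ field elements. The verifier runs in polynomial time. It uses $z$ only at the end, to evaluate the multilinear extension of $z$ at one point determined by the transcript. The polynomial $\Phi$ has such a circuit, with constants treated as additional known inputs.

Arrange $z_1,\dots,z_v$ as a matrix $Z$ with $u^2$ rows and $u$ columns. The multilinear basis factors over row and column indices. So the value needed by the second verifier is $\beta^\top Z\alpha$, for vectors $\alpha$ and $\beta$ determined by the transcript. Let $\Lambda$ be a $u\times u^2$ Vandermonde matrix over $\mathbb F_q$ with distinct nodes. Any $u$ of its columns are independent, so each nonzero vector in its kernel has more than $u$ nonzero entries.

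A task specifies a set of $3u$ rows and the entries of $Z$ in those rows. The prior is uniform. The source emits $z_1,\dots,z_v$, using the specified entries and drawing the others independently and uniformly. Afterwards it emits zeros. Under the prior, $Z$ is uniform and independent of the task's row set.

An episode has three stages.

1. The agent plays sum-check, with the source supplying the challenges. The state keeps the current claim and whether any check has failed. It also accumulates the $u\times u$ matrix $\Lambda Z$.
2. The agent tries to prove that the final claim equals $\Phi(z)$, using the circuit protocol. The kernel $p$ supplies the public coins, and the state stores this transcript.
3. The agent names a vector $y\in\mathbb F_q^{u^2}$, which it claims is $Z\alpha$.

Only the last action earns a reward. The reward is one if all of the following hold, and zero otherwise:

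- the sum-check tests passed;
- the circuit verifier accepts when given $\beta^\top y$;
- $\Lambda y=(\Lambda Z)\alpha$;
- $y$ agrees with $Z\alpha$ on the task's rows.

The last condition is evaluated using the entries specified by the task. So the reward is a function of the task, state and action.

If the sum is zero, honest play earns one. Suppose it is not zero. By soundness of the two protocols, the probability of being rewarded with $y=Z\alpha$ is $O(v/q)=O(1/v)$. If $y\ne Z\alpha$ and the third condition holds, then $y-Z\alpha$ has more than $u$ nonzero entries. The row set is independent of the agent's entire history. It misses all these entries with probability at most $(1-1/u)^{3u}\le e^{-3}$. Hence $V^*\le1/10$ for large $v$.

There are $\binom{u^2}{3u}q^{3u^2}$ tasks and $q^{O(u^2)}$ states and actions. Thus $\log N=O(v^{2/3}\log v)$, and the tables can be written in time $\mathrm{poly}(N)$. Run an algorithm of the stated speed on all $v$ primes, with repetition to reduce its error. This decides satisfiability in time $2^{o(v)}$, contrary to randomized ETH. The claim about policies follows by repeatedly computing a policy and simulating it. q.e.d.

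### 5.2 Many Sources

When the counts are not in the state, the factor $K$ in the last row of our table is nearly necessary. This follows from a standard reduction, of the kind used by Steimle et al. (2021).

Let the task be a uniformly random clause of a 3-CNF formula. Each literal has a source that emits 1 if the clause contains that literal, and 0 otherwise. At step $j$, the agent reads the source of one of the two literals of variable $j$. In a final step it earns one if it has ever seen a 1. The state holds only the time and this flag. Until a 1 appears, a deterministic policy follows a single assignment. So $V^*$ is the largest fraction of clauses that can be satisfied.

Dinur (2007) maps a formula of size $v$, in polynomial time, to one of size $v\,\mathrm{polylog}\,v$. Satisfiable formulas stay satisfiable. For unsatisfiable ones, at most a fixed fraction below one of the new clauses can be satisfied. Some constant accuracy is therefore NP-hard, and under randomized ETH it cannot be achieved in time $\exp(K^{1-\gamma}\,\mathrm{polylog}\,N)$ for any $\gamma>0$.

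## 6 Conclusion

When a hidden task affects the dynamics only through an observed Markov disturbance, near-optimal control does not depend on identifying it. For a known finite-horizon model and fixed additive accuracy, separate value functions of polylogarithmic order suffice and can be trained in quasi-polynomial time. Under randomized ETH, polynomial time is impossible.

The algorithm's exponents are too large for direct use, and like SVF it needs the task models. For one memoryless source, the optimal power of $\log N$ in the exponent lies between $3/2$ and $3$. Our lower bound uses disturbance laws that vary with time. Whether identically distributed disturbances, as in the Friction Mountain Car, admit a polynomial-time approximation scheme remains open.
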